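# Large Depth Networks Beyond the Bottleneck Rank: Exact Costs for Non-Injective Functions, and No Gap Above the Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacot proved that the representation cost per layer of a very deep network lies between the Jacobian rank $r$ and the Bottleneck rank of the represented function. We sharpen both bounds until they meet on two entire classes: all piecewise linear functions of Jacobian rank one, and all positively homogeneous piecewise linear functions. The limit is $r-1+\rho_N$, where $N$ counts how many ways the function branches at a single input and $\rho_N\in[1,2)$ is explicit. The only exception is a rank one function that preserves a loop, which costs $2$. This classifies all functions of cost below $2$ and gives the local cost of every function. We then show that the picture changes in higher rank. For each $r\geq2$ there are unbranched functions on a cube that cost more than their rank $r$, and for each $r\geq4$ such costs accumulate at $r$.

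## 1 Introduction

Training a network with $L_2$-regularization penalizes a function $f$ by its representation cost $R(f;L)$, the least squared parameter norm of a depth $L$ network computing $f$. For linear networks, $R(f;L)/L$ tends to the matrix rank (Dai et al., 2021). For nonlinear networks, the main theorem of Jacot (2023a) states that
$$\mathrm{Rank}_J(f)\leq\lim_{L\to\infty}\frac{R(f;L)}{L}\leq\mathrm{Rank}_{BN}(f).$$
Here $\mathrm{Rank}_J$ is the largest rank of the Jacobian, and $\mathrm{Rank}_{BN}$ is the least inner dimension of a piecewise linear factorization. That paper conjectures that the limit equals the upper bound, which would make it an integer independent of the nonlinearity.

We study this limit for functions that need not be injective. For these, the cost cannot be read from the domain or from the image. The image may branch while the function does not, and a function on a convex domain may force a network to build a sphere in its hidden layers. Both effects change the limit.

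### 1.1 Contributions

We first strengthen both sides of the sandwich (Theorem 1). The lower bound gains a term that depends on a local branching number. In the upper bound, a bottleneck of dimension $k$ is replaced by a code of any dimension with $k$ active coordinates.

We then compute the limit for every homogeneous function and every function of Jacobian rank one (Theorem 2). In these cases the limit exists and is the same for all leaky ReLUs. The values below $2$ are exactly $0,1,\rho_3,\rho_4,\dots$, so there is a gap between $1$ and $\rho_3\approx1.890$.

Finally, we show that there is no gap above any integer $r\geq4$ (Theorem 3). These new costs come from a global obstruction, and they are neither integers nor of the form $k-1+\rho_N$.

### 1.2 Related Works

The closest work is Jacot (2023a), from which we take the setting and the idea of bounding the norm by products of singular values. Jacot (2023b) studies finite depth corrections. Wen & Jacot (2024) and Boix-Adsera (2025) treat convolutional and residual networks. Ongie & Parhi (2026) extend the Jacobian lower bound to a relaxed cost, and record the existence and value of the limit as a conjecture.

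Several tools come from geometry. Lipschitz maps of rank one are known to factor through trees under suitable hypotheses on the domain (Wenger & Young, 2014; Esmayli & Hajłasz, 2021). Obstructing volume-contracting maps by Stokes' theorem goes back to Gromov, and suspensions were used to construct such maps by Guth; see Guth (2007; 2013). Using many cuts, so that each point lies on only a few, is a classical device of dimension theory (Ostrand, 1965).

## 2 Preliminaries

### 2.1 Networks and Domains

A depth $L$ network alternates $L$ affine maps $z\mapsto W_\ell z+b_\ell$ with the entrywise nonlinearity $\sigma_a(t)=\max\{t,at\}$, where $a\in(-1,1)$ is fixed. Widths are finite but arbitrary.

The domain $\Omega$ is always a compact polyhedron, that is, a finite union of simplices. Functions are continuous and piecewise linear (PL) with finitely many pieces. We use these standard facts about compact polyhedra (Rourke & Sanderson, 1972; Zeeman, 1964):

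- PL maps are Lipschitz. On a connected polyhedron, path distance and Euclidean distance are comparable.
- A finite chain of PL maps can be made simplicial simultaneously.
- An $r$-dimensional polyhedron embeds piecewise linearly in $\mathbb R^{2r+1}$.
- A PL map on a subpolyhedron that extends continuously also extends piecewise linearly.

### 2.2 Representation Cost

Let $R(f;\Omega,L)$ be the infimum of $\sum_\ell(\|W_\ell\|_F^2+|b_\ell|^2)$ over depth $L$ networks equal to $f$ on $\Omega$. We write $\underline R(f)$ and $\overline R(f)$ for the lower and upper limits of $R(f;\Omega,L)/L$, and $R_\infty(f)$ when they agree.

## 3 Exact Costs at Infinite Depth

### 3.1 Branching and Sparse Codes

The Jacobian rank $r$ of $f$ is the largest dimension of a simplex in $\Omega$ on which $f$ is affine and injective. We assume $r\geq1$ unless stated otherwise.

**Definition 1.** The *branching number* $N(f)$ is the largest $N$ for which $\Omega$ contains $r$-simplices $P_1,\dots,P_N$ with a common facet $P_0$ such that:

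- $f$ is affine and injective on each $P_i$;
- the images $f(P_i)$ lie in distinct $r$-dimensional half-spaces bounded by the affine hull of $f(P_0)$.

**Definition 2.** A *$k$-sparse code* is a PL map $g:\Omega\to\mathbb R_+^n$ with at most $k$ nonzero coordinates at each point. It has *at most $N$ competitors* if every point with exactly $k-1$ nonzero coordinates has a neighborhood on which at most $N$ other coordinates are not identically zero.

Set $\rho_1=\rho_2=1$, and for $N\geq3$ set
$$\rho_N=p^{-p}(1-p)^{-(1-p)},\qquad p=\frac{N+1}{2N}.$$
These numbers increase from $\rho_3=3/2^{2/3}$ towards $2$.

### 3.2 A Tighter Sandwich

**Theorem 1.** *Every PL function satisfies*
$$\underline R(f)\geq r-1+\rho_{N(f)}.$$
*If $f=h\circ g$, where $h$ is PL and $g$ is a $k$-sparse code with at most $N$ competitors, then*
$$\overline R(f)\leq k-1+\rho_N.$$

The lower bound is proved in Appendix A and the upper bound in Appendices B and C. A bottleneck of dimension $k$, translated into the open positive orthant, is a $k$-sparse code without competitors. So Theorem 1 contains Jacot's sandwich on polyhedral domains.

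Call $f$ *homogeneous* if $t\Omega\subset\Omega$ and $f(tx)=tf(x)$ for $t\in[0,1]$. Every network without biases computes such a function on $[-1,1]^d$.

**Theorem 2.** *In both cases below, the limit exists and does not depend on $a$.*

1. *If $f$ is homogeneous, then $R_\infty(f)=r-1+\rho_{N(f)}$.*
2. *If $r=1$, then $R_\infty(f)=\rho_{N(f)}$ when $f$ sends every loop of $\Omega$ to a loop that is contractible in $f(\Omega)$. Otherwise $R_\infty(f)=2$.*

The proof is in Appendix D. Every PL function is homogeneous near each point, up to translations, so the first case gives the local cost of every function. In the second case, the loop condition is automatic on convex domains.

A function with $r=0$ costs $0$ if it is constant. Otherwise it costs $1$, because it factors through a line and the product of the operator norms is bounded below. We obtain the following classification.

**Corollary 1.** *If $\underline R(f)<2$, then $R_\infty(f)$ exists and belongs to $\{0,1,\rho_3,\rho_4,\dots\}$. All these values occur.*

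**Example 1.** On the triangle $\{x\in\mathbb R_+^3:\sum x_i=1\}$, let $f(x)=((x_i-\frac12)_+)_{i\leq3}$. The image is a star with three legs, on which the identity costs $\rho_3$. At most two legs are active near any input, so $R_\infty(f)=1$.

Yet $\mathrm{Rank}_{BN}(f)=2$. A scalar PL bottleneck would be constant on the segments $\{x_i=c\}$ for generic $c>\frac12$, and hence on the connected union of the three segments $\{x_i=\frac12\}$. Three disjoint arcs would then leave one point of the real line.

## 4 Costs Just Above an Integer

One might expect the formula $r-1+\rho_{N(f)}$ to hold on all convex domains. It fails in every rank above one.

**Theorem 3.** *For all $r\geq2$ and $m\geq2$, there is a PL function $f$ from a cube to $\mathbb R^{r+1}$ with Jacobian rank $r$, with $N(f)\leq2$, and with $\underline R(f)>r$. If $r\geq4$, this function satisfies*
$$r<\underline R(f)\leq\overline R(f)\leq r+11(r+1)\frac{\log m}{m}.$$

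The proof, in Appendix E, uses a tower of null-homotopic maps ending in an $r$-sphere. Each level contains two sheets that enclose a cavity. A network of cost $(r+o(1))L$ contracts $(r+1)$-dimensional volume, so it must merge these sheets. Doing so closes the cavity of the next level. Eventually the network holds a sphere that it must reproduce and cannot fill, which is a contradiction.

In the other direction, each level allows a long stretch of cheap layers that damages only a small cap. The $m$ caps are disjoint, so one short final stretch repairs all of them.

## 5 Conclusion

We have determined the infinite-depth cost of all functions of rank one, of all homogeneous functions, and locally of all functions. The possible costs form a discrete set below $2$, but accumulate from above at each integer from $4$ onwards.

We do not obtain a formula for general functions of rank at least two. We also do not prove that the limit exists for the functions of Theorem 3, whose bounds hold for every subsequential limit. Whether there are gaps above $2$ and $3$ remains open.

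## References

- E. Boix-Adsera. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149, 2025.
- Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.
- B. Esmayli, P. Hajłasz. Lipschitz mappings, metric differentiability, and factorization through metric trees. arXiv:2106.15763, 2021.
- L. Guth. Homotopically non-trivial maps with small k-dilation. arXiv:0709.1241, 2007.
- L. Guth. Contraction of areas vs. topology of mappings. GAFA, 2013.
- A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR, 2023a.
- A. Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. NeurIPS, 2023b.
- E. J. McShane. Extension of range of functions. Bull. AMS, 1934.
- G. Ongie, R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.
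- P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. Bull. AMS, 1965.
- C. Rourke, B. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.
- Y. Wen, A. Jacot. Which frequencies do CNNs need? Emergent bottleneck structure in feature learning. arXiv:2402.08010, 2024.
- S. Wenger, R. Young. Lipschitz homotopy groups of the Heisenberg groups. GAFA, 2014.
- E. C. Zeeman. Relative simplicial approximation. Proc. Cambridge Philos. Soc., 1964.

## A The Branching Lower Bound

Let $s(v,w)$ be the sine of the angle between $v$ and $w$ if that angle is acute, and $1$ otherwise. The quantity
$$D(v,w)=|v||w|\,s(v,w)=|v|\operatorname{dist}(w,\mathbb R_+v)$$
is continuous. It does not increase under positively homogeneous 1-Lipschitz maps.

Fix vectors $v=(v_1,\dots,v_N)$ with $N\geq3$. For a list $P=(i_1,\dots,i_k)$ of distinct indices, put
$$\mu(P)=\prod_{j\leq k}|v_{i_j}|^2\prod_{j<k}s(v_{i_j},v_{i_{j+1}}),\qquad \mu^\circ(P)=\mu(P)\,s(v_{i_k},v_{i_1}).$$
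Let $\Phi(v)$ be the least of the following numbers:

- $\mu(P)$, for an *ordering* $P$ of all the indices;
- $\max\{\mu^\circ(P)\mu(Q),\ \mu(P)\mu^\circ(Q)\}$, for a *splitting* of the indices into two nonempty lists $P,Q$.

Then $\Phi(v)>0$ exactly when the $v_i$ are nonzero and span distinct rays. Both $\mu$ and $\mu^\circ$ are products of lengths and values of $D$. Hence $\Phi$ is continuous and does not increase under positively homogeneous 1-Lipschitz maps.

**Proposition A.1.** *If $W$ has singular values $s_1\geq s_2\geq\cdots$, then $\Phi(Wv)\leq s_1^{N+1}s_2^{N-1}\Phi(v)$.*

*Proof.* We first note that unit vectors $u_i$ with pairwise non-acute angles satisfy
$$\sum_i\langle u_i,e\rangle^2\leq2\quad\text{for every unit vector }e.\tag{1}$$
Indeed, let $c_i=\langle u_i,e\rangle_+$ and $w=\sum c_iu_i$. Then $|w|^2\leq\sum c_i^2=\langle w,e\rangle\leq|w|$, so $\sum c_i^2\leq1$. The same holds for $-e$.

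By polar decomposition and continuity, we may take $W=e^H$ with $H$ symmetric, in dimension at least two. We may assume $\Phi(v)>0$, since invertible maps preserve the vanishing of $\Phi$. As $\Phi$ has degree $2N$, we may also normalize $s_2=1$. Then $H\leq h\,ee^T$ for a unit vector $e$, where $h=\log s_1\geq0$.

It suffices to bound the upper right derivative of $\log\Phi(e^{tH}v)$ by $(N+1)h$ at every configuration. Write $u_i=v_i/|v_i|$. The derivative of $\log|v_i|$ is at most $h\langle u_i,e\rangle^2$. For an acute pair, $D$ is locally the area $|v_i\wedge v_j|$, whose logarithmic derivative is at most $h$. For a non-acute pair we use the majorant $D\leq|v_i||v_j|$, which is an equality at the current time.

**Case 1: an ordering attains the minimum.** Cut it at its non-acute consecutive pairs into $k$ runs. The derivative is at most $h(N-k+E)$, where $E$ sums $\langle u_i,e\rangle^2$ over the $2k$ ends of the runs. A singleton counts twice.

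Ends of different runs are non-acute, since otherwise we could rearrange the runs and lower $\mu$.

- If $k=1$, then $E\leq2$.
- If $k\geq3$, apply (1) to the first ends and to the last ends. This gives $E\leq4$.
- If $k=2$, the splitting into the two runs cannot have a smaller value. So one run has two distinct, non-acute ends. Three of the four ends are then pairwise non-acute, and $E\leq3$.

In each case $N-k+E\leq N+1$.

**Case 2: no ordering attains the minimum.** Let $(P,Q)$ attain it. Concatenating the lists gives an ordering of value at most $\mu(P)\mu(Q)$, so the two ends of each list have $s<1$.

Suppose $P$ had a non-acute consecutive pair. Closing $P$ into a cycle and reopening it at that pair gives a list of value $\mu^\circ(P)$. Concatenating it with $Q$ gives an ordering of value at most $\Phi$, a contradiction. The same applies to $Q$.

Thus each of the two products in the maximum either vanishes identically or consists of $N-1$ areas and two lengths. The bound $(N+1)h$ follows. ∎

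**Proposition A.2** (lower bound of Theorem 1). *We have $R(f;\Omega,L)\geq(r-1+\rho_{N(f)})L-O(1)$.*

*Proof.* Take $P_0,\dots,P_N$ as in Definition 1, and a network representing $f$. Choose $x$ generic in $P_0$. On a neighborhood of $x$ in $P_0$, every pre-activation is then affine, and is either identically zero or nowhere zero.

Let $\phi_\ell$ be the directional derivative of the $\ell$-th nonlinearity at the pre-activation of $x$, and let $\phi_L=\mathrm{id}$. Each $\phi_\ell$ is positively homogeneous and 1-Lipschitz. Let $E_0$ be the direction space of $P_0$, and put $E_\ell=\phi_\ell(W_\ell E_{\ell-1})$.

Vectors $w\in W_\ell E_{\ell-1}$ vanish on the coordinates where $\phi_\ell$ is nonlinear. Hence $\phi_\ell(v+w)=\phi_\ell(v)+\phi_\ell(w)$ for all $v$. It follows that $E_\ell$ is a subspace, and that $\phi_\ell$ induces a positively homogeneous 1-Lipschitz map between the quotients by $W_\ell E_{\ell-1}$ and by $E_\ell$. These subspaces have dimension $r-1$, since $f$ is injective on $P_0$.

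Let $\bar W_\ell$ be the map induced by $W_\ell$ on the quotients. The block triangular form of $W_\ell$ gives
$$\|W_\ell\|_F^2\geq\|W_\ell|_{E_{\ell-1}}\|_F^2+\|\bar W_\ell\|_F^2.$$
The product of all singular values of the restrictions is at least the volume factor of $f|_{P_0}$. By $t\geq1+\log t$, the first terms sum to at least $(r-1)L-O(1)$.

Modulo $E_0$, each $P_i$ defines a fixed vector. The derivative of the network sends these to fixed vectors on distinct rays. If $N\geq3$, Proposition A.1 therefore gives
$$\prod_\ell s_1(\bar W_\ell)^{N+1}s_2(\bar W_\ell)^{N-1}\geq c>0,$$
with $c$ independent of the network. The weighted AM–GM inequality gives $s_1^2+s_2^2\geq\rho_N(s_1^{N+1}s_2^{N-1})^{1/N}$. So the second terms sum to at least $\rho_NL-O(1)$.

If $N\leq2$, the length of one vector gives $\prod_\ell s_1(\bar W_\ell)\geq c$, and the conclusion is the same. ∎

## B Building Deep Networks

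### B.1 Schemes

Treat $L$ as a large real parameter. Constants never depend on $L$. A *signal* is a family $S=(S_L)$ of PL maps $\Omega\to\mathbb R^n$, with bounded values, each affine on a bounded number of simplices covering $\Omega$. We write $x$ for the identity signal, and $\Delta S=S(x)-S(x')$. The notation $S\succeq T$ means that $|\Delta T|\leq C|\Delta S|$ for all $x,x'$.

A *scheme* is a finite sequence of signals in which each step has one of two types.

- A *free step* passes from $S$ to a signal $T$ with $S\succeq T$.
- A *phase* of duration $\tau$, with constant gains $\alpha_i>0$, passes from $S$ to $(\alpha_i^{\tau L}S_i)_i$. It costs $\tau\sum\alpha_i^2$. We require $\max_i\alpha_i\geq1$.

Durations and costs add. Reindexing $L$ multiplies both by any chosen positive factor.

**Proposition B.1.** *A scheme from $x$ to $f$ of duration $\tau>0$ and cost $c$ gives $\overline R(f)\leq c/\tau$.*

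*Proof.* Reindex so that $\tau=1$. For a free step we use the extension formula of McShane (1934). Take a coordinate $T_i$ and a simplex $P$, with vertices $x_k$, on which $S$ and $T$ are affine. By the minimax theorem,
$$\min_{x\in P}\big(T_i(x)+C|y-S(x)|_1\big)=\max_{|\xi|_\infty\leq C}\Big(\xi\cdot y+\min_k\big(T_i(x_k)-\xi\cdot S(x_k)\big)\Big).$$
Subdivide the cube of $\xi$ according to the minimizing $k$. Only the vertices of this subdivision matter, so this is a maximum of boundedly many affine functions of $y$ with bounded coefficients. Its minimum over $P$ sends $S(x)$ to $T_i(x)$.

Since $t_+=(\sigma_a(t)+a\sigma_a(-t))/(1-a^2)$, a network of bounded depth and norm computes these maxima and minima.

For a phase, subtract from each coordinate its minimum on $\Omega$. The nonlinearity now acts as the identity, so we can use $\lfloor\tau L\rfloor$ layers $\operatorname{diag}(\alpha)$ without biases. The result differs from the desired signal by a bounded affine map. This remains true after dropping $O(1)$ layers to make the depth exactly $L$. The squared norm is $cL+O(1)$. ∎

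We use four operations on schemes.

**Pullback.** All signals may be precomposed with a family of PL maps with boundedly many pieces.

**Side channels.** We may append an $n$-dimensional signal and give it gain $e^{-\kappa}$ in every phase. Over duration $1$, it is multiplied by $e^{-\kappa L}$ and adds $ne^{-2\kappa}$ to the cost.

**Labels.** A fixed, locally constant, integer-valued function $\lambda$ can be carried at no cost. Before a phase with $\alpha_i\geq1$, add $K\lambda\alpha_i^{-\tau L}$ to coordinate $i$. If $K$ is a large enough constant, a free step afterwards recovers both $\lambda$ and the original output.

**Homogenization.** For a signal $S$ on $\Gamma$, define $\hat S(t,ty)=(t,tS(y))$ for $y\in\Gamma$ and $0\leq t\leq t_0$. If $S\succeq T$, boundedness gives
$$|tT(y)-t'T(y')|\leq Ct'|S(y)-S(y')|+C|t-t'|\leq C|tS(y)-t'S(y')|+C'|t-t'|.$$
So $\hat S\succeq\hat T$. A scheme therefore extends to the cone over $\Gamma$, at an extra cost of $1$ per unit of duration.

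### B.2 Rounds

We say that a PL map $g$ can be *held at rate $c$* if, for all $c'>c$ and $A>0$, there is a scheme from $(g,e^{-AL}x)$ to $g$ of duration $1$ and cost at most $c'$. Thus the scheme may consult an exponentially faint copy of the input.

This property is invariant under PL homeomorphisms of the domain and of the image. By Proposition B.1, it implies $\overline R(h\circ g)\leq c$ for every PL map $h$.

Given $\kappa$ and $A$, we write
$$\eta=e^{-\kappa L},\qquad\varepsilon_j=e^{-AL}\eta^j.$$

**Proposition B.2.** *Let $g:\Omega\to\mathbb R^n$ with $\Omega\subset\mathbb R^d$, and let $H$ be a constant. Suppose that for all $c'>c$, $\kappa\geq1$, $J\in\mathbb N$ and $A>0$, there are signals $z^0,\dots,z^J$ such that:*

1. *$g\succeq z^0$ and $(z^J,\varepsilon_Jx)\succeq\eta^Hg$;*
2. *for each $j<J$, a scheme of duration $1$ and cost at most $c'+(n+d)e^{-2\kappa}$ leads from $(z^j,\varepsilon_jx)$ to $(z^{j+1},\varepsilon_{j+1}x)$.*

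*Then $g$ can be held at rate $c$.*

*Proof.* We may assume $H\geq0$. Run the $J$ rounds, pass to $\eta^Hg$, and append a phase of duration $1$ with gains $e^{\kappa H}$. The cost per unit of duration is at most $c'+(n+d)e^{-2\kappa}+ne^{2\kappa H}/J$.

Choose $c'$, then $\kappa$, then $J$ to bring this close to $c$. These choices do not depend on $A$. Reindexing to duration $1$ replaces $A$ by $A/(J+1)$, which is still arbitrary. ∎

### B.3 Walls

Consider the standard simplex of $\mathbb R^d$. Choose distinct $\theta_0,\dots,\theta_{J-1}\in(0,1/d)$, and $\gamma>0$ such that the intervals $(\theta_j-\gamma,\theta_j+\gamma)$ are disjoint. Define
$$\chi_j(x)=\min\Big\{1,\ \min_i|x_i-\theta_j|/\gamma\Big\},\qquad\lambda_j(x)=\min\{i:x_i>\theta_j\}.$$
They have two properties.

- **(W1)** For each $x$, we have $\chi_j(x)<1$ for at most $d$ values of $j$.
- **(W2)** If $\lambda_j(x)\neq\lambda_j(x')$, then $\chi_j(x)+\chi_j(x')\leq|x-x'|/\gamma$, because some coordinate crosses $\theta_j$.

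## C The Upper Bound

### C.1 Maps to Trees

**Proposition C.1.** *Let $g$ be a PL map from $\Omega$ to a finite tree, and let $N\geq2$. Suppose every point has a neighborhood whose image lies in at most $N$ edges. Then $g$ can be held at rate $\rho_N$.*

The degrees of the tree play no role here. One scalar will carry the position away from the vertices, by assigning different orders of magnitude to different edges. Very close to a vertex, the faint copy of $x$ will tell us which $N$ edges are possible.

*Proof.* Make $g$ simplicial, and realize $\Omega$ as a subcomplex of the standard simplex of $\mathbb R^d$. Root the tree and number its edges $e=1,\dots,n$. Identify $g$ with $(g_e)_e$, where $g_e\in[0,1]$ is the fraction of edge $e$ on the path from the root. We verify the hypotheses of Proposition B.2.

**Step 1: the signals.** Put $K=J+2$. For $0\leq i\leq I$, give edge $e$ the scale $h_{e,i}=\eta^{2(e+ni)}$ and the *belt* $[h_{e,i},Kh_{e,i}]$. Let $h_*=h_{n,I}$ be the smallest scale, and set $\delta=\eta^2h_*$ and $\delta_j=2^j\delta$. Choose the constant $I\geq1$ so that $\delta\leq\varepsilon_J$.

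Let $U_e(s)$ be the length of the part of $[0,s]$ that lies in belts of $e$. Define
$$B_j(x,s)=\big(\min\{s,\ \delta_j\chi_j(x),\ 2\delta_j-\eta s/2\}\big)_+,$$
$$\psi_{e,j}(x,s)=\eta s+U_e(s)+B_j(x,s).$$
In $s$, the slope of $\psi_{e,j}$ lies in $[\eta/2,2]$. It is at least $1$ on the belts and on $[0,\delta_j\chi_j(x)]$. In $x$, the function is $O(\delta)$-Lipschitz.

At round $j$, edge $e$ has length $2\ell_e^j$, where $\ell_e^0=Kh_{e,0}$ and $\ell_e^{j+1}=\psi_{e,j}(x,\ell_e^j)$. Step 2 shows that $\ell^j_e$ stays in the top belt, so it does not depend on $x$.

The signal $z^j$ is a point of this metric tree, written in rooted coordinates $z_e^j\in[0,2\ell_e^j]$. Start from $z_e^0=2\ell_e^0g_e$. If $z^j$ lies on a half of edge $e$, at distance $s$ from its vertex, then $z^{j+1}$ lies on the same half at distance $\psi_{e,j}(x,s)$.

**Step 2: each point is contracted only a few times.** Fix $x$ and an edge, and follow an orbit $s_0,s_1,\dots$ for large $L$.

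- *In a belt $[h,Kh]$*, we have $s_j-h\leq s_{j+1}\leq s_j$ and $s_{j+1}\geq\eta h$. An orbit that leaves the belt lands above all lower belts. An orbit that visits $[(K-1)h,Kh]$ stays in the belt for all remaining rounds.
- *Between that belt and the next scale $\eta^{-2n}h$*, we have $s_{j+1}=\eta s_j+U$, with $(K-1)h\leq U\leq(K-1)h+O(\eta^2h)$. The orbit reaches $[(K-1)h,Kh]$ within $2n+1$ rounds.
- *Below the lowest belt*, we have $s_j\leq\eta^{-2n}\delta$ and $s_{j+1}/\delta_{j+1}\leq\max\{\eta s_j/\delta_j,1\}$. Within $2n$ rounds we get $s_j\leq\delta_j$, and this persists. From then on, the slope is at least $1$ whenever $\chi_j(x)=1$.

By (W1), apart from finitely many initial values, an orbit meets a slope below $1$ at most $2n+1+d$ times. Also $\ell_e^0\geq\eta^{2n}$.

Hence $z_e^J=\Psi_e(x,g_e)$, where $\Psi_e$ is $O(\delta)$-Lipschitz in $x$, and its slope in $g_e$ is at least a constant times $\eta^H$, with $H=4n+1+d$. Since $\delta\leq\varepsilon_J$, we get $(z^J,\varepsilon_Jx)\succeq\eta^Hg$.

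**Step 3: one scalar carries all the belts.** Fix $j$, and write $z=z^j$ and $\ell_e=\ell_e^j$. In coordinates,
$$z_e^{j+1}=\eta z_e+u_e+b_e^--b_e^+.\tag{2}$$
Here $b_e^-=B_j(x,z_e)$ and $b_e^+=B_j(x,2\ell_e-z_e)$. The term $u_e$ is the length of the part of $[0,z_e]$ whose distance to the nearer end of $e$ lies in a belt.

Put $u=\sum_eu_e$. We claim that
$$(u,\eta z)\succeq(u_e)_e.\tag{3}$$
For two points on the same edge, only one $u_e$ changes and the claim is clear. For any other two points, each interval between $z_e(x)$ and $z_e(x')$ contains an end of $[0,2\ell_e]$.

Call $e$ *large* if $|\Delta u_e|>\eta|\Delta z_e|$. For a large edge, let $h$ be its greatest scale with $h\leq|\Delta z_e|$. Then
$$\eta h\leq|\Delta u_e|\leq3Kh.$$
Scales of different edges differ by a factor of at least $\eta^{-2}$. So the values $|\Delta u_e|$ of two large edges differ by a factor of at least $1/(3K\eta)$, and the greatest one dominates the sum of the others. The remaining edges contribute at most $\eta|\Delta z|_1$. This proves (3).

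**Step 4: the vertex terms need only $N$ legs.** The vector $b=(b_e^\pm)_e$ has at most one nonzero entry. If $b\neq0$, then $z$ is within $4\delta_j/\eta=O(\eta h_*)$ of a vertex $p$. By Step 2, its orbit started in or below the lowest belt, so $g(x)$ is within $\eta^2$ of $p$.

The vertex $\lambda_j(x)$ of $\Omega$ has barycentric weight above $\theta_j$ in $x$, so $g$ must send it to $p$. The nonzero entry of $b$ therefore belongs to one of the at most $N$ edges that $g$ meets near this vertex of $\Omega$.

For each vertex of $\Omega$, fix a numbering of these edges by distinct elements of $\{1,\dots,N\}$. Using the numbering at $\lambda_j(x)$ turns $b$ into a vector $\bar b\in\mathbb R_+^N$ with at most one nonzero entry.

If $\lambda_j(x)=\lambda_j(x')$, then $|\Delta b|_1=|\Delta\bar b|_1$. Otherwise (W2) bounds both vectors, at both points, by $O(\delta|x-x'|)$. So $\bar b$ is continuous, and
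$$(z,\delta x)\succeq(u,\bar b),\qquad(\bar b,\delta x)\succeq b.\tag{4}$$

**Step 5: carrying $\bar b$.** If $N=2$, carry $\bar b_1-\bar b_2$ with gain $1$.

If $N\geq3$, let $p=\frac{N+1}{2N}$, and define gains by $\alpha^2=p\rho_N$ and $\beta^2=(1-p)\rho_N$. Then
$$\alpha^2+\beta^2=\rho_N,\qquad\alpha^{N+1}\beta^{N-1}=1,\qquad\beta<1<\alpha<e.$$
For $i=1,\dots,N$ in turn, do the following.

1. Embed the star in the plane by sending the $i$-th basis vector to $(-1,0)$, and the $k$-th to $(1,k)$ for $k\neq i$.
2. Run a phase of duration $1/(2N)$ with gains $(\alpha,\beta)$.
3. Apply $(y_1,y_2)\mapsto(y_2-(-y_1)_+,(y_1)_+)$. This fixes leg $i$ and swaps the two coordinates on the other legs.
4. Run the same phase again, and undo the embedding.

Leg $i$ is multiplied by $\alpha^{L/N}$, and every other leg by $(\alpha\beta)^{L/(2N)}$. After all $N$ turns, each leg has been multiplied by $1$. This scheme has duration $1$ and cost $\rho_N$. Its signals $Y$ vanish where $\bar b$ does, and have size $O(\delta\alpha^L)=O(\delta/\eta)$.

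**Step 6: the round.** Run Step 5 with $(z,\varepsilon_jx)$ in side channels. Before each phase, add $u$ to the first channel, divided by the factor that this phase applies to the channel. The output there is $u+Y_1$.

We claim that $(u+Y_1,\eta z)\succeq(u,Y_1)$. This is clear for pairs with $\Delta u=0$, and for pairs where $Y_1$ vanishes at both points. In any other pair, one value of $z$ is within $O(\eta h_*)$ of a vertex. The other is at distance at least $h_*$ from that vertex, since $u$ is constant on the ball of radius $h_*$. Therefore
$$\eta|\Delta z|_1\geq\eta h_*/2=\delta/(2\eta),$$
which bounds $|\Delta Y_1|$ up to a constant.

So $u$ is carried at no extra cost, and the round ends with $(u,\bar b,\eta z,\varepsilon_{j+1}x)$. By (2), (3) and (4), a free step gives $(z^{j+1},\varepsilon_{j+1}x)$. Proposition B.2 now applies. ∎

### C.2 Sparse Codes

**Proposition C.2** (upper bound of Theorem 1). *A $k$-sparse code $g:\Omega\to\mathbb R_+^n$ with at most $N$ competitors can be held at rate $k-1+\rho_N$.*

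*Proof.* For $k=1$, the image lies in a star and Proposition C.1 applies. We use induction for $k\geq2$.

Realize $\Omega$ as a subcomplex of the standard simplex of $\mathbb R^d$, so that $g(x)=Gx$ for a nonnegative matrix $G$. Sparsity and the competitor bound then hold on all of $\mathbb R_+\Omega\setminus\{0\}$.

**The signals.** Take the walls of Section B.3, this time in the standard simplex of $\mathbb R^n$. Subdivide its $(k-1)$-skeleton with mesh below $\gamma$. Every nonnegative $k$-sparse vector has a unique expression $z=\sum_wz_ww$, with nonnegative coefficients supported on one fine simplex.

Let $P_jz$ be the sum of the terms with $\chi_j(w)=1$. Define
$$z^0=g,\qquad z^{j+1}=\eta z^j+(1-\eta)P_jz^j.$$
By (W1), each fine coefficient is multiplied by $\eta$ at most $n$ times, and is otherwise unchanged. The passage to fine coefficients is a fixed PL homeomorphism onto its image, so $z^J\succeq\eta^ng$. We also have $0\leq P_jz^j\leq g$ entrywise.

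Fix $j$ and put $M=P_jz^j$. It suffices to find a scheme from $(M,\varepsilon_jx)$ to $M$ of duration $1$ and cost arbitrarily close to $k-1+\rho_N$. Adding the side channels $(z^j,\varepsilon_jx)$ then gives the round required by Proposition B.2.

**Reduction to a slice.** Let $\mathcal D$ be the image of $P_j$. It is the cone over the fine simplices all of whose vertices have $\chi_j=1$. On these simplices $\chi_j>0$, so $\lambda(m)=\lambda_j(m/|m|_1)$ is locally constant on $\mathcal D\setminus\{0\}$. The function $t(m)=m_{\lambda(m)}$, with $t(0)=0$, is PL and homogeneous, and $t(m)\geq\theta_j|m|_1$.

Choose $K$ so that $K\theta_jG_{vi}\geq1$ for every nonzero entry of $G$. Consider the compact polyhedron
$$\Gamma=\{(m,y):\ m\in\mathcal D,\ t(m)=1,\ y\in\mathbb R_+\Omega\cap[0,K]^d,\ m\leq Gy\}.$$
The map $g'(m,y)=m-e_{\lambda(m)}$ is a $(k-1)$-sparse code on $\Gamma$.

It has at most $N$ competitors. Indeed, where $g'$ has $k-2$ nonzero coordinates, $m$ has $k-1$, and there are two cases.

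- If $Gy$ has $k$ nonzero coordinates, its support is locally constant. There is then at most one competitor.
- Otherwise $Gy$ has the same support as $m$, and the bound for $g$ applies.

By induction, $g'$ can be held at rate $k-2+\rho_N$. Carrying the label $\lambda$ as well gives a scheme from $(m,\varepsilon_jy)$ to $m$. Homogenize it, which adds $1$ to the cost.

**Returning to $\Omega$.** Let $\tilde x_i=\min\{x_i,Kt(M)\}$. If $M=0$, then $\tilde x=0$. Otherwise $\tilde x$ has the same support as $x$.

Moreover $M\leq G\tilde x$. In a row of $G$ that involves no truncated coordinate, this follows from $M\leq g$. In any other row $v$, we have $(G\tilde x)_v\geq t(M)/\theta_j\geq M_v$.

Thus $x\mapsto(t(M),M,\tilde x)$ takes values in the cone over $\Gamma$. Pull the scheme back along this map. Since $(M,\varepsilon_jx)\succeq(t(M),M,\varepsilon_j\tilde x)$, we obtain the required scheme. ∎

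## D Exact Values

*Proof of Theorem 2(1).* Make $f:\Omega\to f(\Omega)$ simplicial, with both origins as vertices. Fix $t>0$ so that $t\Omega$ lies in the open star of the origin. Let $g(x)$ list the barycentric coordinates of $f(tx)$, omitting that of the origin. The omitted coordinate is positive, so $g$ is $r$-sparse. Also $f$ is a linear function of $g$.

Suppose $g(x)$ has exactly $r-1$ nonzero coordinates. In the smallest simplex containing $tx$, let $P_0$ be the face spanned by the origin and by one vertex above each of these coordinates. Each competitor comes from a vertex that extends $P_0$ to an $r$-simplex on which $f$ is injective.

Different competitors give different image simplices with the common facet $f(P_0)$, and hence different half-spaces. So there are at most $N(f)$ competitors, and the two bounds of Theorem 1 agree. ∎

*Proof of Theorem 2(2).* The image $f(\Omega)$ is a finite graph.

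**All loops become contractible.** On each component of $\Omega$, lift $f$ to the universal cover of the corresponding component of the graph. Each lift has a finite tree as its image. Join these trees by new edges into one tree. Then $f$ factors through a map to this tree that locally meets at most $\max\{N(f),2\}$ edges. Propositions C.1 and A.2 give $R_\infty(f)=\rho_{N(f)}$.

**Some loop survives: lower bound.** Let $\gamma$ be a PL loop such that $f\circ\gamma$ is not contractible in a component $Y$ of the graph. A generic linear map $\Pi$ to the plane is locally injective on $Y$. It sends reduced edge paths to reduced edge paths, so $\Pi f\gamma$ is not contractible in the planar graph $\Pi(Y)$.

The plane with one point removed from each bounded face retracts onto $\Pi(Y)$. Hence any disc filling $\Pi f\gamma$ covers a whole bounded face, and has area at least some $c>0$. Applying a network that represents $f$ to a fixed cone over $\gamma$, we get
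$$c\leq C\prod_\ell s_1(W_\ell)s_2(W_\ell)\leq C\Big(\frac1{2L}\sum_\ell\|W_\ell\|_F^2\Big)^L.$$
So $\underline R(f)\geq2$.

**Some loop survives: upper bound.** Number the edges of the graph by positive integers $e$, and cut each into four. Let $p_{e,v}$ be the new vertex of $e$ next to the old vertex $v$. Keep the barycentric coordinates of the old vertices and the midpoints. For each $v$, replace the coordinates of the $p_{e,v}$ by the single coordinate $\sum_ee\,x_{p_{e,v}}$.

This is a 2-sparse code with at most two competitors. It is injective: at most one $x_{p_{e,v}}$ is nonzero, it equals one minus the sum of the kept coordinates, and the new coordinate then reveals $v$ and $e$. Precomposing with $f$ does not increase the number of competitors. Theorem 1 gives $\overline R(f)\leq2$. ∎

## E No Gap Above the Integers

### E.1 The Tower

Let $G_0=\partial[-1,1]^3$, and let $Q_1$ be a closed square inside one of its faces. Suppose that $G_{j-1}$ and a square $Q_j\subset G_{j-1}$ are given. Take a smaller concentric open square $H_j$, and put
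$$O_j=Q_j\setminus H_j,\qquad G_{j-1}^\circ=G_{j-1}\setminus H_j.$$
Cut the annulus $O_j$ along a segment joining its two boundary curves. This gives a disc $V_j$ and a PL map $V_j\to O_j$. Let $\zeta_j:\partial V_j\to O_j$ be its boundary loop.

Form $G_j$ from $G^\circ_{j-1}$, a new copy $Q_j'$ of $Q_j$, and the cylinder $\partial V_j\times[0,1]$. Attach the two ends of the cylinder by $\zeta_j$, one to $O_j$ and one to its copy $O_j'\subset Q_j'$. Choose the next square $Q_{j+1}$ in $O_j'$, disjoint from the attaching loop.

Let $\pi_j:G_j\to G_{j-1}$ be the projection. It is the inclusion on $G_{j-1}^\circ$, it identifies $Q_j'$ with $Q_j$, and it is given by $\zeta_j$ on the cylinder. The two annuli and the cylinder define a map from a 2-sphere,
$$\nu_j:\partial(V_j\times[0,1])\to G_j.$$

**Claim E.1.** *Each $\pi_j$ is null-homotopic.*

*Proof.* The attaching loop winds once around $H_{j+1}$, so it is a homotopy equivalence to the annulus $Q_j'\setminus H_{j+1}$. Its mapping cylinder therefore deformation retracts onto the source circle. Hence $G_j^\circ$ deformation retracts onto $G_{j-1}^\circ$. As $G_0^\circ$ is a disc, every $G_j^\circ$ is contractible.

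Thus every $G_j$ is homotopy equivalent to $S^2$. The map $\nu_j$ generates $H_2(G_j)$, since it covers $H_{j+1}$ once. But $\pi_j\nu_j$ takes values in the disc $Q_j$, so $\pi_j$ has degree zero. ∎

For a polyhedron $G$, define
$$X(G)=\{(y,\rho,\rho p):\ y\in\mathbb R^{r-2},\ \rho\geq0,\ p\in G,\ \max\{|y|_\infty,\rho\}=1\}.$$
This is the $(r-2)$-fold suspension of $G$. A PL map $\pi$ induces a PL map $X(\pi)$, which is null-homotopic if $\pi$ is. We identify $X(G_0)$ with $\partial[-1,1]^{r+1}$ and put
$$f_j=X(\pi_1\cdots\pi_j):X(G_j)\to\partial[-1,1]^{r+1},\qquad f_0=\mathrm{id}.$$
The map $f_{j-1}$ is injective on $X(Q_j)$.

### E.2 The Cost Exceeds the Rank

**Proposition E.2.** *For $r\geq2$ and every $m$, we have $\underline R(f_m)>r$.*

*Proof.* Suppose not. Then, along a sequence of depths, there are networks representing $f_m$ with squared norm at most $(r+o(1))L$.

Call a family of maps *tame* if its Lipschitz constants are $e^{o(L)}$. Call a quantity *negligible* if it is $O(e^{-cL})$ for some $c>0$. We write $\approx$ for equality up to a uniformly negligible error.

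**Blocks contract volume.** Since $f_m$ has rank $r$, the product $\prod_\ell\prod_{i\leq r}s_i(W_\ell)$ is bounded below. Therefore
$$\sum_\ell\Big[\sum_{i\leq r}(s_i^2-1-2\log s_i)+\sum_{i>r}s_i^2\Big]=o(L),$$
and every term is nonnegative. For each $\epsilon>0$ we have $(\log s)_+\leq\epsilon+C_\epsilon(s^2-1-2\log s)$. So $\sum_\ell(\log s_1)_+=o(L)$, and every block of consecutive layers is tame.

Split the network into blocks $F_1,\dots,F_{m+1}$ of nearly equal depth. A block multiplies $(r+1)$-dimensional volume by at most $\prod s_1^rs_{r+1}$. This factor is negligible by AM–GM, because $\sum s_{r+1}^2=o(L)$.

Let $T_k=F_{m+1}\cdots F_{k+1}$. For $k=0,\dots,m$ we construct tame maps $g_k$ on $X(G_{m-k})$ such that
$$T_kg_k\approx f_{m-k}.\tag{5}$$
For $k=0$, take the inclusion. Given $g_k$ with $k<m$, write $j=m-k$, $g=F_{k+1}g_k$ and $T=T_{k+1}$.

Let $g^-$ be the restriction of $g$ to $X(G_{j-1}^\circ)$. Let $g^+$ be its restriction to $X(Q_j')$, regarded as a map on $X(Q_j)$. Both are tame, and $Tg^\pm\approx f_{j-1}$.

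**The two sheets merge.** We show that $g^+\approx g^-$ on $X(O_j)$. Let $\omega$ be the contraction of the volume form of $\mathbb R^{r+1}$ with the position vector. It restricts to the area form on $\partial[-1,1]^{r+1}$. Let $\varphi$ be the distance to the set $g^-(X(O_j))$.

The domain $\Sigma$ of $\nu=X(\nu_j)$ is a PL $r$-sphere. Extend $g_k\nu$ to a tame map of the $(r+1)$-ball by coning to a point of its image. Compose this extension with $(\varphi,T)\circ F_{k+1}$. The result has values of size $e^{o(L)}$ and negligible $(r+1)$-volume. By Stokes' theorem,
$$\int_\Sigma(\varphi g\nu)\,(Tg\nu)^*\omega\approx0.$$
We may replace $Tg$ by $f_j$ in this integral, since the straight-line homotopy between the two also has negligible $(r+1)$-volume.

The cylinder then contributes zero, because $f_j$ has rank below $r$ there. The lower sheet contributes zero, because $\varphi$ vanishes on it. What remains, up to sign, is the integral of $\varphi g^+\geq0$ over $X(O_j)$, for the area measure induced by the embedding $f_{j-1}$.

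In $X(O_j)$, small balls of radius $t$ have measure at least $ct^r$. A tame nonnegative function with negligible integral is therefore uniformly negligible. So for each $x\in X(O_j)$ there is $x'\in X(O_j)$ with $g^+(x)\approx g^-(x')$.

Applying $T$ gives $f_{j-1}(x)\approx f_{j-1}(x')$. Hence $x\approx x'$, and so $g^+(x)\approx g^-(x)$.

**Gluing.** Extend $g^--g^+$ from $X(O_j)$ to $X(Q_j)$ with the same Lipschitz constant, by Kirszbraun's theorem. Projecting onto a ball keeps the extension negligible. After adding it to $g^+$, the two maps agree on $X(O_j)$.

They now glue to a tame map $g_{k+1}$ on $X(G_{j-1})=X(G_{j-1}^\circ)\cup X(Q_j)$, which satisfies (5).

**Contradiction.** At $k=m$ we have $F_{m+1}g_m\approx\mathrm{id}$ on $\partial[-1,1]^{r+1}$. The same Stokes argument, with $\varphi=1$, shows that the area of this sphere is negligible, which is false. ∎

### E.3 The Excess Is Small

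**Proposition E.3.** *For $r\geq4$ and $m\geq2$, we have $\overline R(f_m)\leq r+11(r+1)\log m/m$.*

*Proof.* **Removing the branching.** Let $\iota:G_j\to G_j$ fix all the sheets, and replace the height $s$ on every cylinder by $\min\{1,(3s-1)_+\}$. This does not change the projection to $G_0$. The part of $G_j$ on which $\iota$ has rank two consists of the sheets and the middle thirds of the cylinders. These are pairwise disjoint compact surfaces.

Write $y=(t,y')$ with $t\in\mathbb R$. Let $C(G)$ be the cone of points $w=(y',\rho,\rho p)$, and put $\|w\|=\max\{|y'|_\infty,\rho\}$. Then
$$X(G)=\{(t,w):\max\{|t|,\|w\|\}=1\}.$$
The induced map $C(\iota)$ is homogeneous of rank $r$. Its rank $r$ part is a manifold with boundary outside a set of dimension $r-3$, so its branching number is at most two.

By the proof of Theorem 2(1) and Proposition C.2, there is a scheme from $w$ to $C(\iota)w$ on $\{\|w\|\leq4\}$, of duration $1$ and cost at most $r+\epsilon$, for any $\epsilon>0$.

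**Compatible coordinates.** Make the chain
$$G_m\xrightarrow{\pi_m}G_{m-1}\xrightarrow{\iota}G_{m-1}\to\cdots\xrightarrow{\pi_1}G_0\xrightarrow{\iota}G_0$$
simplicial, giving each term its own triangulation. Working backwards from the last term, choose an interior point of each simplex that maps to the chosen point of its image.

Send each chosen point to the indicator vector of its simplex, and extend linearly over the derived subdivision. Also split $y'$ into positive and negative parts. In these coordinates:

- $C(G)$ is a union of coordinate orthants;
- $\|w\|$ is the largest coordinate;
- each induced map takes maxima over groups of coordinates.

Consequently, the maps of the chain commute with any operation $w_v\mapsto\phi(t,\|w\|,w_v)$ in which $\phi$ is nondecreasing in $w_v$ and vanishes at $w_v=0$. We define three such operations, for a small $\gamma>0$.

*Flattening.* Let $s=\|w\|$ where $t=-1$, let $s=2+t$ where $\|w\|=1$, and let $s=4-\|w\|$ where $t=1$. On $\{s\leq4-\gamma\}$, put
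$$E(t,w)_v=w_v+\Big(\tfrac4\gamma(w_v-\|w\|)+s-\|w\|\Big)_+.$$
For fixed $s$, this applies an increasing homeomorphism $[0,\|w\|]\to[0,s]$ to each coordinate. So $E$ is a PL homeomorphism onto $\{\|w\|\leq4-\gamma\}\subset C(G)$.

*Collapsing.* On the cap $\{t=1,\ \|w\|\leq2\gamma\}$, let $c$ replace $w_v$ by $\min\{w_v,2(\|w\|-\gamma)_+\}$. Elsewhere let $c$ be the identity. It sends the inner cap $\{s\geq4-\gamma\}$ to the pole $(1,0)$.

*Shrinking.* The map $\psi=\eta\,\mathrm{id}+(1-\eta)c$ is a homeomorphism supported on the cap. From its value, we recover $\|w\|$ with Lipschitz constant $\eta^{-1}$, and then each $w_v$ with constant $O(\eta^{-2})$. So $\psi^{-1}$ is $O(\eta^{-2})$-Lipschitz.

**One round.** Let $q=X(\iota)X(\pi_j)$. Define $u=E\circ X(\pi_j)$ on $\{s\leq4-\gamma\}\subset X(G_j)$.

On the boundary of the inner cap, $u$ is a suspension of $\pi_j$, up to homeomorphisms, with values in $\{\|w\|=4-\gamma\}$. By Claim E.1, it extends to a PL map of the inner cap into that same set.

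We then have
$$cq=cE^{-1}\circ C(\iota)\circ u.$$
Outside the inner cap, this follows from commutation. On the inner cap, both sides equal the pole.

Given a signal $z$ with values in $X(G_j)$, pull back the scheme for $C(\iota)$ along $u(z)$. Carry a fixed PL embedding of $z$ in $2r+1$ side channels. The output determines $\psi qz=\eta\,qz+(1-\eta)\,cqz$ by a free step. So we pass from $z$ to $\psi qz$ in duration $1$, at cost at most $r+\epsilon+(2r+1)e^{-2\kappa}$.

**Disjoint caps.** Since $r\geq4$, the sphere $\{|y|_\infty=1\}$ has positive dimension. Choose $m$ PL homeomorphisms of it that send the pole to distinct points. Extend them homogeneously in $y$, and let them fix the other coordinates. This gives homeomorphisms $\Theta_i$ of every $X(G)$, which commute with the maps of the chain.

For small $\gamma$, the maps $\psi_i=\Theta_i\psi\Theta_i^{-1}$ are supported on disjoint caps. Run $m$ rounds, conjugating round $i$ by $\Theta_i$. By commutation, the final signal is $\psi_m\cdots\psi_1f_m$.

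As the caps are disjoint, the inverse of $\psi_m\cdots\psi_1$ is still $O(\eta^{-2})$-Lipschitz. A free step therefore gives $\eta^2f_m$ in $\mathbb R^{r+1}$. A last phase of duration $2\kappa$, with all gains equal to $e$, gives $f_m$.

Take $2\kappa=\log m$. The total duration is at least $m$. Applying Proposition B.1 and letting $\epsilon\to0$, we get
$$\overline R(f_m)\leq r+\frac{2r+1+e^2(r+1)\log m}{m}\leq r+11(r+1)\frac{\log m}{m}.\qquad∎$$

### E.4 Passing to a Cube

*Proof of Theorem 3.* Let $\Omega$ be a cube containing $X(G_{m+1})$. The map $X(\pi_{m+1})$ is null-homotopic, so it extends to a PL map $\Phi:\Omega\to X(G_m)$. Put $f=f_m\Phi$.

This function extends $f_{m+1}$ and takes values in $\partial[-1,1]^{r+1}$. Hence its Jacobian rank is $r$, and $N(f)\leq2$.

By restriction and Proposition E.2, $\underline R(f)\geq\underline R(f_{m+1})>r$. For $r\geq4$, pulling back the scheme of Proposition E.3 along $\Phi$ gives the upper bound. ∎
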